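\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.7cm]{geometry}

\newtheorem{teo}{Theorem}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{defi}{Definition}[section]
\newtheorem{assumption}{Assumption}[section]
\theoremstyle{definition}
\newtheorem{example}{Example}[section]
\newtheorem{remark}{Remark}[section]

\newcommand{\R}{\mathbb{R}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cW}{\mathcal{W}}
\let\phi\varphi

\title{\sc Optimal Investment Under Switching Subsidies: When Can Policy Uncertainty Be Replaced by Announced Schedules?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
A firm optimally stops a switching diffusion. A regulator, who does not observe the diffusion, chooses the regime process and a lump-sum subsidy, and both may be random. We ask when this randomness achieves something that an announced policy cannot. Call the project one-factor if some scalar function of the state is a Markov process in every regime and the running payoffs are nondecreasing in it.

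Under Lipschitz and growth conditions and with a constant interest rate, every policy for a one-factor project can be replaced by a lottery over deterministic schedules, drawn and published at time zero. Optimal stopping times remain optimal and the expected cost does not increase, although the schedules may involve taxes. For nondegenerate diffusions with nonconstant payoffs we prove the converse: if the project is not one-factor, then for some objective of the regulator a policy with one coin toss is strictly better than all schedules. We also show by example that the cost saving from uncertainty can be arbitrarily large.
\end{abstract}

\section{Introduction}

Real options theory has long studied how an irreversible decision responds to a subsidy that can be introduced or withdrawn without notice (see Dixit and Pindyck \cite[Chapter 9]{DP} and Hassett and Metcalf \cite{HM}). Much of the recent work concerns renewable energy, for instance Boomsma, Meade and Fleten \cite{BMF}, Adkins and Paxson \cite{AP}, and Nagy, Hagspiel and Kort \cite{NHK}. Oliveira and Perkowski \cite{OP} formulated a general model, in which subsidy regimes with age-dependent switching rates act on a diffusion, and described its value function by a system of Hamilton--Jacobi--Bellman (HJB) equations.

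Behind these models lies the question of what the uncertainty itself contributes. Rodrik \cite{Ro} observed that the risk of a policy reversal acts as a tax, while in \cite{HM} a random tax credit can hasten investment. Hagspiel, Kort and Wen \cite{HKW} find that announcing a withdrawal does not always improve welfare. Choi, Schlom and Zhu \cite{CSZ} study how strongly a policy should depend on a public state when the firm has no private information. To our knowledge, it has not been determined for which projects a random policy can outperform all announced ones.

We answer this question for Lipschitz switching diffusions with a constant interest rate, a growth condition on the payoffs, and policies that are independent of the Brownian noise. When the firm is indifferent, it follows the regulator's recommendation. We call a project \emph{one-factor} if a continuous scalar function of the state is Markov in every regime and the running payoffs are nondecreasing in that function.

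For one-factor projects, Theorem \ref{T:remove} shows that the whole future of any policy can be disclosed at time zero. After a correction of the payments, the same stopping time is optimal for almost every disclosed path, and the expected cost is no greater. The cost is unchanged if the running payoff is bounded above. The corrected payments need not stay within the range of the original ones, but no taxes are needed when the only risk is the reduction or withdrawal of a lump-sum subsidy. Theorem \ref{T:main} shows that, for nondegenerate diffusions with nonconstant payoffs, the one-factor condition is also necessary. When it fails, some regulator, whose benefit may depend on the regime path and on the time and state of the decision, strictly prefers a policy with one coin toss to every schedule. For two imperfectly correlated geometric Brownian motions, a project that pays their product is one-factor, and a project that pays their sum is not.

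The closest earlier work is by Kruse and Strack \cite{KS1,KS2}. They showed that deterministic threshold rules for a scalar process are implemented by deterministic payments, under a single-crossing condition and, in continuous time, for c\`adl\`ag thresholds with summable downward jumps. On a finite set of dates, we apply their idea to the realized thresholds. What we add is the identity showing that the resulting payments average to the original subsidy, a passage to continuous time that needs no regularity of the subsidy or the thresholds, and the converse. There is a static analogy: lotteries do not help a seller of one good (Riley and Zeckhauser \cite{RZ}), but can help without bound when there are several (Briest, Chawla, Kleinberg and Weinberg \cite{BCKW}). Our problem differs from theirs because lotteries are allowed on both sides of the comparison, and the issue is when their outcome is revealed.

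Section \ref{S:process} introduces the process and the policies, and Section \ref{S:problem} states the problems of the firm and the regulator. Section \ref{S:remove} constructs the schedules and Section \ref{S:converse} proves the converse. Section \ref{S:one} gives two quantitative results in dimension one.

\section{The stochastic process and the policy}\label{S:process}

Let $\Theta=\{1,\dots,k\}$ be the set of regimes and let $D\subseteq\R^n$ be open and connected. Given a c\`adl\`ag path $\theta$ in $\Theta$ and a Brownian motion $W$, the state of the project solves
\begin{equation}\label{sde}
dX_s=\alpha(X_s,\theta_s)\,ds+\sigma(X_s,\theta_s)\,dW_s .
\end{equation}

\begin{assumption}\label{A:sde}
For every $i\in\Theta$, the functions $\alpha(\cdot,i)$ and $\sigma(\cdot,i)$ are Lipschitz, and the solutions of \eqref{sde} with $\theta\equiv i$ that start in $D$ never leave $D$.
\end{assumption}

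We write $P^i_t$ for the semigroup of regime $i$. If $u$ is continuous and of polynomial growth, then $P^i_tu(x)$ is continuous in $(t,x)$, by the usual moment estimates. A regime path has finitely many jumps on bounded intervals, so its transition operators are finite products of the operators $P^i_t$.

\begin{defi}
A \emph{policy} consists of
\begin{itemize}
\item[(a)] a filtered space $(\Omega^p,\cG,(\cG_t),P^p)$ satisfying the usual conditions, with $L^1(P^p)$ separable;
\item[(b)] an adapted c\`adl\`ag process $\theta$ with values in $\Theta$;
\item[(c)] a progressively measurable process $H$ with values in $[-\infty,\overline H]$, for some constant $\overline H\in[0,\infty)$. We set $H_\infty=0$.
\end{itemize}
A \emph{schedule} is a policy for which $\Omega^p$ is a single point. A \emph{lottery} is a measurable family of schedules, one of which is drawn and made public at time zero.
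\end{defi}

The firm receives $H_t$, already discounted to time zero, if it stops at $t$. A negative value is a tax. The value $-\infty$ means that stopping is not permitted, as between two tender rounds. The semi-Markov chains of \cite{OP}, with a bounded payment depending on the regime and its age, define policies. The filtration may also carry arbitrary signals about future changes.

We work on the product of $\Omega^p$ with Wiener space, whose augmented filtration is $(\cW_t)$. The letter $\omega$ always denotes a point of $\Omega^p$. The firm observes $(\cF_t)$, the usual augmentation of $(\cG_t\otimes\cW_t)$. We use two standard facts.
\begin{itemize}
\item[F.1] Every $(\cF_t)$-stopping time has a version $\tau$ with $\{\tau<t\}\in\cG_t\otimes\cW_t$ for all $t$ (see \cite[Chapter IV]{DM}). Its sections are stopping times of $(\cG_t)$ and of $(\cW_t)$, respectively. We always take such a version.
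\item[F.2] By independence, $(\cG_t)$-martingales are $(\cF_t)$-martingales. Hence, if $\xi\in L^1(P^p)$ and $S$ is a $(\cG_t)$-stopping time, then $E[\xi\mid\cF_S]=E[\xi\mid\cG_S]$ on $\{S<\infty\}$.
\end{itemize}

\section{Optimal stopping problem}\label{S:problem}

Let $r>0$ be the interest rate and $\Pi:D\times\Theta\to\R$ the running payoff.

\begin{assumption}\label{A:payoff}
Each $\Pi(\cdot,i)$ is continuous. There are $\rho<r$ and a continuous function $w\ge1$ of polynomial growth such that $|\Pi(\cdot,i)|\le w$ and $P^i_tw\le e^{\rho t}w$ for all $i$ and $t$.
\end{assumption}

Assumptions \ref{A:sde} and \ref{A:payoff} are in force throughout. Put
\[
f_s=e^{-rs}\Pi(X_s,\theta_s),\qquad R_t=\int_0^tf_s\,ds,\qquad Z=\int_0^\infty|f_s|\,ds,\qquad K(x)=\frac{w(x)}{r-\rho}.
\]
For every regime path, $E_x[Z]\le K(x)$. The firm solves
\begin{equation}\label{value}
V(x)=\sup_\tau J(x,\tau),\qquad J(x,\tau)=E_x[R_\tau+H_\tau],
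\end{equation}
over all $(\cF_t)$-stopping times with values in $[0,\infty]$. Compared with \cite{OP}, the policy is more general, while the interest rate is constant, there is no forced exit, and the terminal payment does not depend on $X$.

Problem \eqref{value} describes investment as well as abandonment. Define
\[
G_i=\int_0^\infty e^{-rs}P^i_s\Pi(\cdot,i)\,ds,
\]
a continuous function with $|G_i|\le K$. When $\theta\equiv i$, the process $R_t+e^{-rt}G_i(X_t)$ is the martingale closed by $R_\infty$, and so
\begin{equation}\label{invest}
J(x,\tau)=G_i(x)+E_x\big[H_\tau-e^{-r\tau}G_i(X_\tau);\ \tau<\infty\big].
\end{equation}
This is the problem of investing in a project with net present value $-G_i$.

The regulator chooses a policy, including its regime process, and recommends a stopping time $\tau$ that is optimal in \eqref{value}. Its payoff is
\begin{equation}\label{reg}
U=E_x\big[\Phi(\theta,\tau,X_\tau)-\lambda H_\tau\big].
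\end{equation}
Here $\lambda\ge0$ is the cost of public funds, and $\Phi$ is a bounded measurable function of the regime path, the time and the state. We set $X_\infty=x$.

\begin{defi}\label{D:index}
Given $\phi:D\to\R$, a function $u$ is \emph{$\phi$-increasing} if $\phi(x)\le\phi(y)$ implies $u(x)\le u(y)$. A continuous function $\phi$ is an \emph{index} if, for every $i\in\Theta$,
\begin{itemize}
\item[(a)] $\Pi(\cdot,i)$ is $\phi$-increasing;
\item[(b)] when $\theta\equiv i$, the law of each $\phi(X_t)$ depends on $X_0=x$ only through $\phi(x)$.
\end{itemize}
The project is \emph{one-factor} if it has an index.
\end{defi}

For example, if $n=1$ and the payoffs are all nondecreasing or all nonincreasing, then $x$ or $-x$ is an index, whatever the coefficients of the regimes.

\begin{lemma}\label{L:mono}
Let $\phi$ be an index. If $u$ is $\phi$-increasing and of polynomial growth, then $P^i_tu$ is $\phi$-increasing.
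\end{lemma}
\begin{proof}
Since $u$ is a monotone function of $\phi$, each $P^i_su(x)$ depends only on $\phi(x)$. Let $\phi(x)\le\phi(y)$, let $X$ and $X'$ be independent solutions started at $x$ and $y$, and let $\chi$ be the first time at which $\phi(X)=\phi(X')$. By the strong Markov property, $u(X_t)$ and $u(X'_t)$ have the same expectation on $\{\chi\le t\}$. On $\{\chi>t\}$, continuity of the paths gives $\phi(X_t)<\phi(X'_t)$, and hence $u(X_t)\le u(X'_t)$.
\end{proof}

\section{Removing the policy uncertainty}\label{S:remove}

In this section we fix a policy and suppose that the project has an index $\phi$. We first treat finitely many decision dates and then pass to the limit.

\subsection{Finitely many decision dates}

The first lemma deals with one date. In it, $c$ is the value of waiting for a firm that knows the future policy, and $\cA$ is the information that is actually available.

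\begin{lemma}\label{L:step}
Let $\Lambda$ be an interval and let $c$ be a random continuous nondecreasing function on $\Lambda$, with each $c(z)$ integrable. Let $\cA$ be a $\sigma$-field and $H$ an integrable $\cA$-measurable variable. Then $C(z)=E[c(z)\mid\cA]$ has a continuous nondecreasing version, and there are an integrable $\pi$ and $\cA$-measurable variables $b\in\Lambda\cup\{\pm\infty\}$ and $s\ge0$ such that, almost surely,
\begin{itemize}
\item[1)] $E[\pi\mid\cA]=H$;
\item[2)] $c(z)\le\pi$ for $z\le b$, and $c(z)\ge\pi$ for $z>b$;
\item[3)] if $C<H$ on all of $\Lambda$, then $s=H-\sup C$ and $\pi=\sup c+s$; otherwise $s=0$ and $\pi\le\sup c$;
\item[4)] for each fixed $z$, $c(z)\le\pi$ on $\{C(z)\le H\}$.
\end{itemize}
\end{lemma}
\begin{proof}
Define $C$ by a regular conditional distribution of $c$ given $\cA$. It is nondecreasing, and it is continuous by dominated convergence. Fix $z_0\in\Lambda$. There are three $\cA$-measurable cases.

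If $C(z)=H$ has a solution, let $b$ be the solution nearest to $z_0$ and put $\pi=c(b)$. If $C<H$ on $\Lambda$, put $b=+\infty$ and $\pi=\sup c+H-\sup C$. If $C>H$ on $\Lambda$, put $b=-\infty$ and $\pi=\inf c+H-\inf C$. By monotone convergence, $E[\sup c\mid\cA]=\sup C$ and $E[\inf c\mid\cA]=\inf C$, and these are finite in the cases where they are used.

Statements 2) and 3) are now clear. The sign of $\pi-c(z_0)$ is determined by $b$, and its conditional mean is $H-C(z_0)$. Thus $E|\pi-c(z_0)|=E|H-C(z_0)|<\infty$, and 1) holds. Finally, on $\{z>b,\ C(z)\le H\}$ the variable $c(z)-\pi$ is nonnegative and has nonpositive conditional mean, so it vanishes. This gives 4).
\end{proof}

Let $S_1\le\dots\le S_m$ be $(\cG_t)$-stopping times with each $H_{S_l}$ integrable, and put $S_0=0$ and $S_{m+1}=\infty$. Write $E^\omega_{t,x}$ for the expectation over $W$ alone, when the regime path is $\theta(\omega)$ and $X_t=x$. Starting from $v_{m+1}=0$, we define
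\begin{equation}\label{rec}
c_l(x)=E^\omega_{S_l,x}\Big[\int_{S_l}^{S_{l+1}}f_s\,ds+v_{l+1}(X_{S_{l+1}})\Big]\quad(0\le l\le m),\qquad v_l=c_l\vee\pi_l\quad(1\le l\le m).
\end{equation}
Here $(\pi_l,b_l,s_l)$ is given by Lemma \ref{L:step}, applied to $c_l$, $\cG_{S_l}$ and $H_{S_l}$. On $\{S_l=\infty\}$ we take $c_l=0$, which gives $\pi_l=s_l=0$.

Let us check that the lemma applies. By induction and Lemma \ref{L:mono}, the function $c_l$ is continuous and $\phi$-increasing, and $|c_l|\le K+\sum_{j>l}|\pi_j|$. We may therefore regard it as a nondecreasing function on the interval $\Lambda=\phi(D)$. Its range $c_l(D)$ is an interval, so it is also continuous on $\Lambda$.

By backward induction, $c_0(x)$ is the value for a firm that knows $\omega$ and either stops at some $S_l$, $1\le l\le m$, for the payment $\pi_l$, or never stops.

\begin{prop}\label{P:finite}
The construction \eqref{rec} has the following properties.
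\begin{itemize}
\item[1)] $E[\pi_l\mid\cG_{S_l}]=H_{S_l}$ for all $l$, and $E[c_0(x)]\le V(x)$ for all $x$.
\item[2)] If $\Pi$ is bounded above, then $E[c_0(x)^2]$ has a bound that does not depend on $m$ or on $S_1,\dots,S_m$.
\item[3)] If $k=1$, the dates $S_l$ are deterministic and $H$ is a nonnegative supermartingale, then $v_l\ge0$ for all $l$.
\end{itemize}
\end{prop}
\begin{proof}
\textbf{Statement 1):} The first assertion holds by construction. Let $\ell$ be the first $l\ge1$ for which $S_l=\infty$ or $\phi(X_{S_l})\le b_l$, and put $\pi_{m+1}=0$. By statement 2) of Lemma \ref{L:step}, this rule is optimal for the informed firm:
\[
c_0(x)=E^\omega_{0,x}[R_{S_\ell}+\pi_\ell].
\]
The rule uses no information about the future, since $b_l$ is $\cG_{S_l}$-measurable. In particular $\{\ell=l\}\in\cF_{S_l}$, and F.2 gives $E_x[\pi_\ell]=E_x[H_{S_\ell}]$. Hence $E[c_0(x)]=J(x,S_\ell)\le V(x)$.

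\textbf{Statement 2):} The same argument, started from $x$ at time $S_l$, yields
$E[v_l(x)\mid\cG_{S_l}]\le K(x)+\overline H$. On the other hand, $v_j\ge c_j+s_j$ for all $j$, which gives $v_l(x)\ge-K(x)+\sum_{j\ge l}s_j$. Therefore
\[
E\Big[\sum_{j\ge l}s_j\,\Big|\,\cG_{S_l}\Big]\le B:=\overline H+2K(x).
\]
As $s_l$ is $\cG_{S_l}$-measurable,
\[
E\Big[\Big(\sum_ls_l\Big)^2\Big]\le2\sum_lE\Big[s_l\sum_{j\ge l}s_j\Big]\le2B^2 .
\]
Since $\sup v_l\le\sup c_l+s_l$, we have $-K(x)\le c_0(x)\le r^{-1}\sup\Pi^++\sum_ls_l$, and the bound follows.

\textbf{Statement 3):} Let $c^0_l$ and $v^0_l=c^0_l\vee0$ be the deterministic functions obtained from \eqref{rec} with all payments equal to zero. We prove by backward induction that
\[
v_l\ge v_l^0\qquad\text{and}\qquad E[v_l(x)\mid\cG_{S_l}]\le v^0_l(x)+H_{S_l}.
\]
Both hold for $l=m+1$. If they hold for $l+1$, then $c_l\ge c^0_l$, and the supermartingale property gives $C_l\le c^0_l+H_{S_l}$, where $C_l=E[c_l\mid\cG_{S_l}]$. The conditional mean of $v_l(x)$ equals $H_{S_l}$ on $\{\phi(x)\le b_l\}$ and $C_l(x)$ elsewhere. This proves the second inequality.

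The first inequality is clear if $c^0_l>0$ everywhere. If $c_l^0(z)=0$ for some $z$, then $C_l(z)\le H_{S_l}$, so $\pi_l\ge c_l(z)\ge0$ by statement 4) of Lemma \ref{L:step}. If $c^0_l<0$ everywhere, then statement 3) of that lemma gives
\[
\pi_l=\sup c_l+H_{S_l}-\sup C_l\ge\sup c^0_l-\sup c^0_l=0 .
\]
In each case $v_l\ge c^0_l\vee0$.
\end{proof}

\subsection{Continuous time}

The next lemma extends payments from countably many dates to all dates without increasing the value of the firm. Fix a regime path, dates $t_j\in[0,\infty]$ and a real sequence $p=(p_j)$ that is bounded above, with $p_j=0$ whenever $t_j=\infty$. Let $u_m(x;p)$ be the value when the firm either stops at some $t_j$, $j\le m$, for the payment $p_j$, or never stops. This is a convex and Lipschitz function of $(p_1,\dots,p_m)$. Define
\begin{equation}\label{env}
\pi(t)=\lim_{\delta\downarrow0}\ \sup\{p_j:|t_j-t|<\delta\}\quad(t<\infty),\qquad\pi(\infty)=0,
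\end{equation}
where $\sup\emptyset=-\infty$.

\begin{lemma}\label{L:env}
The value of the schedule with payments \eqref{env} is $\sup_mu_m(x;p)$.
\end{lemma}
\begin{proof}
Since $\pi(t_j)\ge p_j$, the value is at least $\sup_mu_m$. Conversely, let $\tau$ be a $(\cW_t)$-stopping time. If $\tau=0$ almost surely, put $\tau_l=0$. Otherwise $\tau>0$ almost surely. Brownian stopping times are predictable \cite{RY}, so there are then finite stopping times $\tau_l<\tau$ increasing to $\tau$. Fix $\delta>0$ and put
\[
M_t=E_x[R_\infty\mid\cW_t],\qquad Q_{l,m}=\max\{p_j:\ j\le m,\ \tau_l\le t_j<\tau_l+\delta\}.
\]
Consider the following rule. If $R_{\tau_l}+Q_{l,m}\ge M_{\tau_l}$, the firm stops at a date attaining $Q_{l,m}$, and otherwise it never stops. This rule shows that
\[
u_m(x;p)\ge E_x\big[(R_{\tau_l}+Q_{l,m})\vee M_{\tau_l}\big]-\epsilon(\delta),\qquad\epsilon(\delta)=E_x\Big[\sup_t\int_t^{t+\delta}|f_s|\,ds\Big].
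\]
Let $m\to\infty$ by monotone convergence, and write $Q_l=\sup_mQ_{l,m}$. On $\{\tau<\infty\}$, the interval $[\tau_l,\tau_l+\delta)$ is a neighborhood of $\tau$ in $[0,\infty)$ for large $l$, and then $Q_l\ge\pi(\tau)$. On $\{\tau=\infty\}$ we have $M_{\tau_l}\to R_\infty$. The variables $M_{\tau_l}$ are uniformly integrable, so Fatou's lemma gives
\[
\sup_mu_m(x;p)\ge E_x[R_\tau+\pi(\tau)]-\epsilon(\delta).
\]
Finally, $\epsilon(\delta)\to0$ as $\delta\to0$, by dominated convergence.
\end{proof}

\begin{teo}\label{T:remove}
Let Assumptions \ref{A:sde} and \ref{A:payoff} hold and let the project be one-factor. For every policy $(\theta,H)$ there are a constant $\kappa\ge0$ and a lottery over schedules $(\theta(\omega),\pi(\omega,\cdot))$, $\omega\in\Omega^p$, with value functions $v^\omega$, such that the following statements hold for all $x\in D$.
\begin{itemize}
\item[1)] $E[v^\omega(x)]=V(x)-\kappa$, and $E_x[\pi(\tau)]\ge E_x[H_\tau]-\kappa$ for every $(\cF_t)$-stopping time $\tau$.
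\item[2)] If $\tau$ is optimal for the policy, then $\tau(\omega,\cdot)$ is optimal for the schedule $\omega$, for almost every $\omega$, and
\[
E_x[\pi(\tau)]=E_x[H_\tau]-\kappa .
\]
\item[3)] If $\Pi$ is bounded above, then $\kappa=0$.
\end{itemize}
Moreover, if $k=1$ and $H$ is a nonnegative right-continuous supermartingale, then $\pi$ can be chosen nonnegative.
\end{teo}
\begin{proof}
\textbf{Choice of the dates:} To each $(\cG_t)$-stopping time $S$ with $H_S$ integrable, associate the triple $(e^{-S},1_{\{S=\infty\}},H_S)\in L^1(P^p)^3$. By separability, there is a sequence $(T_j)$ of such stopping times whose triples are dense among all these triples.

For each $N$, apply \eqref{rec} to the increasing rearrangement of $T_1,\dots,T_N$, and call the resulting value $c^N_0$. For $j\le N$ put $p^N_j=\pi_l$, where $l\ge1$ is the least index with $S_l=T_j$. For $j>N$ put $p_j^N=0$. The event that this least index equals $l$ belongs to $\cG_{S_l}$. Hence Proposition \ref{P:finite} gives, for $j,m\le N$,
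\begin{equation}\label{stage}
E[p^N_j]=E[H_{T_j}],\qquad u_m(x;p^N)\le c^N_0(x),\qquad E[c^N_0(x)]\le V(x).
\end{equation}
Here $u_m$ refers to the path $\theta(\omega)$ and the dates $T_j(\omega)$.

\textbf{Passage to the limit:} Fix $x_0\in D$ and put $a_N=c^N_0(x_0)$. The informed firm can decide never to stop, or to stop at $T_j$, and it can use the same Brownian stopping time from any two initial states. Therefore
\begin{equation}\label{bounds}
a_N\ge-K(x_0),\qquad p^N_j\le a_N+K(x_0),\qquad|c^N_0(x)-a_N|\le K(x)+K(x_0).
\end{equation}
By \eqref{stage} and \eqref{bounds}, the sequences $(a_N)_N$ and $(p^N_j)_N$ are bounded in $L^1$.

Koml\'os' theorem \cite{Ko} states that an $L^1$-bounded sequence has a subsequence such that the Ces\`aro means of every further subsequence converge almost surely to one integrable limit. By a diagonal argument, we find a subsequence along which $E[a_N]$ converges and the Ces\`aro means of $a_N$ and of every $p^N_j$ converge almost surely, say to $a$ and $p_j$. Set
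\[
\kappa=\lim_NE[a_N]-E[a].
\]
Fatou's lemma gives $\kappa\ge0$. Applied to the means of $a_N+K(x_0)-p^N_j\ge0$, it also gives
\begin{equation}\label{low}
E[p_j]\ge E[H_{T_j}]-\kappa .
\end{equation}
Moreover, $p_j\le a+K(x_0)$, and $p_j=0$ on $\{T_j=\infty\}$. We define $\pi(\omega,\cdot)$ by \eqref{env}, and as zero on the exceptional null set. It is jointly measurable and does not depend on $x$.

Since $u_m$ is convex and continuous in the payments, $u_m(x;p)-a$ is at most the lower limit of the Ces\`aro means of $c^N_0(x)-a_N$. These means are bounded by \eqref{bounds}. Fatou's lemma and \eqref{stage} give $E[u_m(x;p)]\le V(x)-\kappa$. By Lemma \ref{L:env} and monotone convergence,
\begin{equation}\label{up}
E[v^\omega(x)]\le V(x)-\kappa .
\end{equation}

\textbf{Expected payments:} Let $S$ be a $(\cG_t)$-stopping time with $H_S$ integrable. Choose indices $j_q$ such that the triples of $T_{j_q}$ converge to the triple of $S$, in $L^1$ and almost surely. Then $T_{j_q}\to S$, and $T_{j_q}=\infty$ eventually on $\{S=\infty\}$. Thus $\pi(S)\ge\limsup_qp_{j_q}$. The $p_j$ have a common integrable upper bound, so the reverse Fatou lemma and \eqref{low} give
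\[
E[\pi(S)]\ge E[H_S]-\kappa .
\]
This is trivially true when $E[H_S]=-\infty$. By F.1 and Fubini's theorem, it extends to every $(\cF_t)$-stopping time $\tau$. Together with \eqref{up}, this gives
\[
J(x,\tau)-\kappa\le E_x[R_\tau+\pi(\tau)]\le E[v^\omega(x)]\le V(x)-\kappa .
\]
Taking the supremum over $\tau$ proves 1). If $\tau$ is optimal, all three inequalities are equalities, which proves 2). If $\Pi$ is bounded above, then $(a_N)$ is bounded in $L^2$ by Proposition \ref{P:finite}. Its means then converge in $L^1$, which proves 3).

\textbf{Nonnegative payments:} Suppose that $k=1$ and that $H$ is a nonnegative right-continuous supermartingale. Round a stopping time $S$ up to a multiple of $2^{-q}$, and replace it by $\infty$ when $S>q$. The corresponding triples converge to the triple of $S$ as $q\to\infty$. We may therefore assume that each $T_j$ takes finitely many values, and that all nonnegative rational constants occur among the $T_j$.

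At stage $N$, use as dates all the values taken by $T_1,\dots,T_N$. These dates are deterministic, and \eqref{stage} still holds. Statement 3) of Proposition \ref{P:finite} gives $c_l\vee\pi_l=c_l\vee\pi_l^+$, and hence $u_m(x;(p^N)^+)\le c^N_0(x)$. The map $p\mapsto u_m(x;p^+)$ is convex and continuous. So \eqref{up} holds for the schedule built from $(p_j^+)$, and \eqref{low} holds a fortiori. This schedule is nonnegative, and the rest of the proof is unchanged.
\end{proof}

The last assertion covers every subsidy $H_t=e^{-rt}s_t$ whose level $s_t\ge0$ is bounded, adapted, right-continuous and nonincreasing, whatever the law of the cuts.

\begin{remark}
If $\Pi$ is bounded above, then $V=E[v^\omega]$. For semi-Markov regimes, this represents the value of the coupled problem in \cite{OP} as an average of values of problems with a known regime path. It is a duality in the spirit of Davis and Karatzas \cite{DK}, Rogers \cite{Rg}, and Brown, Smith and Sun \cite{BSS}. In those works the penalty for advance information depends on the state. Here the corrected payment does not involve $X$, so the regulator can actually offer it.
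\end{remark}

\begin{remark}
If $n=1$ and the payoffs are strictly increasing, the rule for breaking ties rarely matters. Fix a schedule, and let $\tau$ and $\tau'$ be optimal for $x<y$, respectively. Adding the inequalities $J(x,\tau)\ge J(x,\tau\wedge\tau')$ and $J(y,\tau')\ge J(y,\tau\vee\tau')$ cancels the payments. The solution from $x$ stays strictly below the solution from $y$, so we obtain $\tau\le\tau'$. The ranges of $E[e^{-\tau}]$ over optimal times are therefore ordered in $x$, and at most countably many of them contain more than one point. Optimal times for a given $x$ are closed under minima and maxima. Hence the optimal time is unique for all but countably many $x$.
\end{remark}

\section{The converse result}\label{S:converse}

We now show that the one-factor condition is necessary, under the following assumption.

\begin{assumption}\label{A:ell}
For every $i\in\Theta$, the matrix $\sigma\sigma^T(x,i)$ is positive definite at each $x\in D$, and $\Pi(\cdot,i)$ is not constant.
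\end{assumption}

We use nondegeneracy through the support theorem (see Bass \cite[Section I.8]{Ba}), in the following form. If $O\subseteq D$ is open and connected, $x\in O$ and $t>0$, then in each regime the process started at $x$ has positive probability of staying in $O$ until time $t$ and ending in any given nonempty open subset of $O$.

Two functions $u$ and $v$ are \emph{comonotone} if $(u(y)-u(z))(v(y)-v(z))\ge0$ for all $y,z\in D$. Define
\[
T^i_tg=\int_0^te^{-rs}P^i_s\Pi(\cdot,i)\,ds+e^{-rt}P^i_tg .
\]
This is the value of waiting for a time $t$ in regime $i$ and then receiving $g$. Since $T^i_tG_i=G_i$, we have
\begin{equation}\label{put}
T^i_t(G_i\vee a)=G_i+e^{-rt}P^i_t(a-G_i)^+ .
\end{equation}
The proof turns on the following condition, which says that the prospect of a future offer or change of regime never reverses the ranking of two states.
\begin{itemize}
\item[C.] For all $i,j\in\Theta$, $t>0$ and $a\in\R$, the functions $T^i_t(G_i\vee a)$ and $T^i_tG_j$ are comonotone with $G_i$.
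\end{itemize}

\subsection{Construction of an index}

\begin{lemma}\label{L:index}
If Assumption \ref{A:ell} and condition C hold, then $G_1$ is an index.
\end{lemma}
\begin{proof}
Fix $i$, and write $G=G_i$ and $\Pi=\Pi(\cdot,i)$. Comonotonicity with $G$ is preserved by positive affine maps and by pointwise limits. We have
\[
\Pi=\lim_{t\downarrow0}\frac1t\lim_{a\to\infty}\big(T^i_t(G\vee a)-e^{-rt}a\big),\qquad G_j=\lim_{t\downarrow0}T^i_tG_j ,
\]
so $\Pi$ and $G_j$ are comonotone with $G$.

We claim that every continuous function $c$ that is comonotone with $G$ is $G$-increasing. Otherwise there are $y,z$ with $G(y)=G(z)=\gamma$ and $c(y)<c(z)$. The open sets $O_+=\{c>c(y)\}$ and $O_-=\{c<c(z)\}$ cover $D$. Comonotonicity gives $G\ge\gamma$ on $O_+$ and $G\le\gamma$ on $O_-$. Thus $G=\gamma$ on $O_+\cap O_-$, which is nonempty because $D$ is connected. Consider the martingale
\begin{equation}\label{mart}
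e^{-rt}(G(X_t)-\gamma)+\int_0^te^{-rs}(\Pi(X_s)-r\gamma)\,ds .
\end{equation}
If $G=\gamma$ near the starting point, then \eqref{mart} is continuous and of finite variation up to a positive exit time, and so it is constant up to that time. Hence $\Pi=r\gamma$ at every point near which $G\equiv\gamma$. Such points exist, so comonotonicity gives $\Pi\ge r\gamma$ on $\{G>\gamma\}$. Every point of $O_+$ either lies in the closure of $\{G>\gamma\}$ or has a neighborhood on which $G\equiv\gamma$. Therefore $\Pi\ge r\gamma$ on $O_+$.

Let $O$ be a component of $O_+$. It has a boundary point in $D$, and $c=c(y)$ at that point. So $O$ meets $O_-$. Start $X$ in $O\cap O_-$, and stop \eqref{mart} at the exit from $O$ or at time $1$, whichever comes first. Both terms are nonnegative and their sum has mean zero. By the support theorem, $G\equiv\gamma$ on $O$. Thus $G\equiv\gamma$ on $O_+$, and by symmetry on $O_-$. Then $\Pi\equiv r\gamma$, which contradicts Assumption \ref{A:ell}. The claim is proved.

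It follows that $\Pi$, $G_j$ and $T^i_t(G\vee a)$ are $G$-increasing. By \eqref{put}, $P^i_t(a-G)^+(x)$ depends only on $G(x)$, for every $a$. These numbers determine the law of $G(X_t)$. So $G_i$ satisfies both requirements of Definition \ref{D:index} in regime $i$. Finally, $G_1$ is $G_i$-increasing and $G_i$ is $G_1$-increasing, so each is a strictly increasing function of the other. Hence $G_1$ satisfies both requirements in every regime.
\end{proof}

\subsection{The gain from one coin toss}

\begin{lemma}\label{L:gain}
Suppose that Assumption \ref{A:ell} holds and that condition C fails. For every $x\in D$ and $\lambda\ge0$ there are a bounded measurable $\Phi$ and a policy, whose only randomness is one coin toss, for which the payoff \eqref{reg} exceeds its supremum over all schedules.
\end{lemma}
\begin{proof}
There are $i$, $t$, $y$, $z$ and $g$ such that $G=G_i$ and $c=T^i_tg$ satisfy
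\begin{equation}\label{reverse}
G(y)<G(z),\qquad c(y)>c(z),
\end{equation}
where either $g=G\vee a$ (case A) or $g=G_j$ with $j\ne i$ (case B).

In case A, let $c_{a'}$ be the function \eqref{put} with level $a'\in[-\infty,\infty)$. It is pointwise continuous in $a'$. It equals $G$ for $a'\le\inf G$, and it changes only by an additive constant for $a'\ge\sup G$. We can therefore choose $a$ and $\delta>0$ such that $[a-\delta,a+\delta]\subset(\inf G,\sup G)$ and
\begin{equation}\label{window}
c_{a'}(y)>c_{a'}(z)\qquad\text{whenever }|a'-a|\le\delta .
\end{equation}

\textbf{The policy:} Choose $p\in(0,1)$ so small that $C=pc+(1-p)G$ satisfies $C(y)<C(z)$, and choose $h$ strictly between these two values. Put $\Gamma=\{C\le h\}$ and $t_1=1+t$. Then $y$ is interior to $\Gamma$ and $z$ is interior to its complement.

The policy starts in regime $i$ and offers $H_1=e^{-r}h$. At time $t_1$ a coin with success probability $p$ is tossed. In case A, success produces the offer $H_{t_1}=e^{-rt_1}a$. In case B, success changes the regime permanently to $j$. There are no other changes of regime, and $H=-\infty$ at all finite times without an offer.

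The value of waiting at time $1$ is $C(X_1)$. Hence the following rule $\tau^*$ is optimal. Stop at time $1$ if $X_1\in\Gamma$. Otherwise, stop at $t_1$ if an offer is made and $Y:=G(X_{t_1})\le a$. In all other cases, never stop.

\textbf{The objective:} In case A, let $\psi$ be a positive constant on $(a-\delta,a)$, a negative constant on $(a,a+\delta)$, and zero elsewhere. By the support theorem, the constants can be chosen so that
\begin{equation}\label{balance}
E_x[\psi(Y);\ X_1\notin\Gamma]=0 .
\end{equation}
Put $\Psi=\psi(G(X_\tau))1_{\{\tau=t_1\}}$ and $\cD=\{1,t_1,\infty\}$. In case B, let $\Psi$ be the indicator of the regime path that switches from $i$ to $j$ at $t_1$, and put $\cD=\{1,\infty\}$. In both cases $\Psi$ has a positive mean, say $2\eta$, under our policy and $\tau^*$.

For $M>0$, on the regime paths that our policy can produce, define
\[
\Phi_M=\Psi-M\Big(1_{\{\tau\notin\cD\}}+1_{\{\tau=1\}}(1_{\Gamma^c}-1_\Gamma)(X_\tau)+P^i_11_\Gamma(x)\Big).
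\]
On all other regime paths, put $\Phi_M=0$. The expression in parentheses has mean
\[
q(\tau)=P_x(\tau\notin\cD)+P_x\big(\{\tau=1\}\,\triangle\,\{X_1\in\Gamma\}\big).
\]
Since $q(\tau^*)=0$, our policy gives $E_x[\Phi_M]=2\eta$ for every $M$.

\textbf{The bound for schedules:} We claim that, for some $M$, all schedules and all their optimal stopping times give $E_x[\Phi_M]\le\eta$. Otherwise there are schedules with payments $\pi_N$ and optimal times $\tau_N$ such that
\begin{equation}\label{contra}
E_x[\Psi]>\eta\qquad\text{and}\qquad q(\tau_N)\to0 .
\end{equation}
Their regime path is the constant $i$ in case A and the switching path in case B.

We first bound $\pi_N$. There is $\epsilon>0$ such that $P_x(\tau_N=\infty)\ge\epsilon$ for large $N$. In case A, this holds because \eqref{balance} and \eqref{contra} give $E_x[\psi(Y);\tau_N=\infty]\le-\eta+o(1)$. In case B, it holds because $P_x(X_1\notin\Gamma)>0$. Comparing $\tau_N$ with deterministic times, we get
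\[
\sup\pi_N-K(x)\le J(x,\tau_N)\le K(x)+(1-\epsilon)\sup\pi_N ,
\]
where the supremum is over $[0,\infty]$. Thus $\pi_N\le2K(x)/\epsilon$.

Replacing $\tau_N$ by $\infty$ on $\{\tau_N\notin\cD\}$ costs the firm at most $E_x[Z+2K(x)/\epsilon;\ \tau_N\notin\cD]$, which tends to zero. So the modified rule is asymptotically optimal among rules with values in $\cD$. Put $h_N=e^r\pi_N(1)$ and $A_N=\{\tau_N=1\}$. In case A, put $a_N=e^{rt_1}\pi_N(t_1)$, $B_N=\{\tau_N=t_1\}$ and $c^N=c_{a_N}$. In case B, put $c^N=c$. The numbers $h_N$ and $a_N$ are finite for large $N$, because these offers are accepted with positive probability. By backward induction, the loss of the modified rule against the best rule with values in $\cD$ is
\begin{align}
&e^{-r}E_x\big[(c^N(X_1)-h_N)^+1_{A_N}+(h_N-c^N(X_1))^+1_{A_N^c}\big]\label{loss1}\\
&\qquad+e^{-rt_1}E_x\big[(Y-a_N)^+1_{B_N}+(a_N-Y)^+1_{A_N^c\setminus B_N}\big],\label{loss2}
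\end{align}
where the second term is absent in case B. Both terms are nonnegative, so both tend to zero.

Along a subsequence, $h_N\to h^*$ and $a_N\to a^*$ in $[-\infty,\infty)$, and $1_{A_N}\to1_{\{X_1\in\Gamma\}}$ almost surely. Let $c^*$ be the pointwise limit of $c^N$, namely $c_{a^*}$ or $c$. By Fatou's lemma in \eqref{loss1}, we have $c^*(X_1)\le h^*$ almost surely on $\{X_1\in\Gamma\}$, and $c^*(X_1)\ge h^*$ almost surely on its complement. Since $c^*$ is continuous and $X_1$ has full support,
\[
c^*(y)\le h^*\le c^*(z).
\]
In case B, this contradicts \eqref{reverse}. In case A, \eqref{window} forces $a^*\notin[a-\delta,a+\delta]$. If $a^*<a-\delta$, then \eqref{loss2} gives $P_x(B_N,\,|Y-a|<\delta)\to0$, so $E_x[\Psi]\to0$. If $a^*>a+\delta$, it gives $P_x(A_N^c\setminus B_N,\,|Y-a|<\delta)\to0$, so $E_x[\Psi]\to E_x[\psi(Y);X_1\notin\Gamma]=0$. Both conclusions contradict \eqref{contra}, and the claim is proved.

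\textbf{The cost of funds:} Take $\Phi=L\Phi_M$, with $M$ as in the claim. The firm can always choose never to stop, so a schedule and an optimal time satisfy $E_x[\pi(\tau)]\ge-K(x)$. Hence every schedule gives $U\le L\eta+\lambda K(x)$. Our policy gives $U=2L\eta-\lambda E_x[H_{\tau^*}]$, which is larger when $L$ is large.
\end{proof}

\begin{teo}\label{T:main}
Let Assumptions \ref{A:sde}, \ref{A:payoff} and \ref{A:ell} hold, and fix $x\in D$ and $\lambda\ge0$. The following statements are equivalent.
\begin{itemize}
\item[1)] The project is one-factor.
\item[2)] The present value $G_1$ is an index.
\item[3)] For every policy and every optimal $\tau$, there is a lottery over schedules, with the same regime paths, under which $\tau$ is almost surely still optimal and the expected payment is no greater.
\item[4)] For every bounded measurable $\Phi$, the supremum of \eqref{reg} over all policies equals its supremum over schedules.
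\end{itemize}
If they fail, then for some $\Phi$ a policy with one coin toss gives strictly more than the supremum over schedules.
\end{teo}
\begin{proof}
Clearly 2) implies 1), and 1) implies 3) by Theorem \ref{T:remove}. Under 3), the regulator's payoff from a policy is at most an average of payoffs from schedules, which gives 4). Under 4), condition C holds by Lemma \ref{L:gain}, and Lemma \ref{L:index} gives 2). If 2) fails, then C fails by Lemma \ref{L:index}, and Lemma \ref{L:gain} gives the last assertion.
\end{proof}

If $\Pi\ge0$, stopping without a payment is never better than waiting forever. The value $-\infty$ in the policy of Lemma \ref{L:gain} can then be replaced by $0$, and $h$ and $a$ are positive. For $k=1$, the better policy then consists of two subsidy rounds, the second of which may be canceled.

\begin{example}
Let $k=1$, and let $X$ be a pair of geometric Brownian motions with drifts $\mu_1,\mu_2$ and a positive definite covariance matrix $\Sigma$. Consider investment in a project with net present value $g=-G_1$ and cost $I$, as in \eqref{invest}.

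Suppose first that $g(x)=x_1x_2-I$, as for a random price and a random quantity, and that $\mu:=\mu_1+\mu_2+\Sigma_{12}<r$. Then $\Pi(x)=rI-(r-\mu)x_1x_2$. The product is again a geometric Brownian motion, so $-x_1x_2$ is an index. As $\Pi$ is bounded above, every policy can be replaced by a lottery over schedules at exactly the same expected cost.

Suppose next that $g(x)=x_1+x_2-I$, as for two sources of revenue, and that $\mu_1,\mu_2<r$. Then
\[
\lim_{t\downarrow0}t^{-1}\operatorname{Var}_x\big(g(X_t)\big)=x^T\Sigma x .
\]
This function is strictly convex, so it is not constant on the level segments of $g$. Hence $G_1$ is not an index, and some regulator strictly gains from policy uncertainty.
\end{example}

\section{The one-dimensional case}\label{S:one}

The objective in Lemma \ref{L:gain} was adapted to the project. We end with two results for a regulator who cares only about the timing of investment and the budget. The first shows that, without monotonicity of the payoff, disclosure can multiply the cost by an arbitrarily large factor.

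\begin{prop}\label{P:gap}
For every $N$ there are a project with $n=k=1$, satisfying Assumptions \ref{A:sde}, \ref{A:payoff} and \ref{A:ell} and with $G_1\ge0$, and a population of $2N$ firms with given initial states, for which the following holds. Some policy without taxes has expected cost at most $3$ per firm. Every lottery over schedules that produces the same distribution of $\tau$, averaged over the population, has expected cost at least $N/5$ per firm.
\end{prop}
\begin{proof}
Let $r=1$ and $dX=dt+\epsilon\,dW$. The initial states $y_1,\dots,y_N,z_1,\dots,z_N$ are integers at mutual distances greater than $N$. Given $M>2^{N+1}$, define nominal costs for the dates $l=0,\dots,N$ by
\[
\gamma_0(y_j)=\gamma_j(y_j)=0,\qquad\gamma_j(z_j)=2^j,\qquad\gamma_l=M\ \text{in all other cases}.
\]
Choose a smooth compactly supported $G\ge0$, not depending on $\epsilon$, that equals $e^l\gamma_l(x)$ near $x+l$ for each initial state $x$ and each $l$. Put $\Pi=G-G'-\frac12\epsilon^2G''$, so that $G_1=G$. By \eqref{invest}, stopping at date $l$ costs the firm $e^{-l}G(X_l)$. These costs are bounded, and they equal $\gamma_l(x)$ for all $l$ with probability tending to one as $\epsilon\to0$.

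The policy offers $H_0=3$. At date $j=1,\dots,N$ it offers $2^{j+1}$ with probability $2^{-j}$, independently and without notice. There are no other offers. Under the nominal costs, each firm has a unique optimal rule. Firm $y_j$ stops at once, because waiting is worth $2$. Firm $z_j$ stops at date $j$ if an offer is made then, and never otherwise. This is a finite decision problem, so the true optimal rules agree with these rules with probability tending to one. The cost per firm tends to $5/2$.

Now take a lottery with the same averaged distribution of $\tau$. We may assume that it costs at most $N$ per firm. Below, $o(1)$ denotes a quantity that becomes small, uniformly over such lotteries, when we take first $M$ large and then $\epsilon$ small.

Optimality implies $\pi(\tau)\ge e^{-\tau}G(X_\tau)\ge0$ on $\{\tau<\infty\}$. So each firm stops at a date of nominal cost $M$ with probability $o(1)$. The averaged distribution has mass $\frac12+o(1)$ at date $0$. Hence the event $A$ that all the firms $y_j$ stop at date $0$ has probability $1-o(1)$. In the same way, the mass at date $j$ forces $z_j$ to stop there with probability $2^{-j}+o(1)$. Thus
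\[
P(\pi(j)\ge2^j)\ge2^{-j}-o(1).
\]
On $A$ we have $\pi(0)\ge0$, and also $\pi(0)\ge\pi(j)-o(1)$ for every $j$, since $y_j$ could wait until date $j$. Therefore
\[
E[\pi(0);A]\ge\sum_{j=1}^N2^{j-1}P\big(A,\ \pi(j)\ge2^j\big)-o(1)\ge\frac N2-o(1).
\]
On $A$, half of the firms receive $\pi(0)$. So the cost per firm is at least $N/4-o(1)$.
\end{proof}

The second result concerns the standard investment model with stationary switching of the kind considered in \cite{DP,HM}. If the target is discounted investment, the lottery can then be replaced by one constant level. The proof uses the firm's option to postpone its whole strategy, an idea that appears in Bergemann and Strack \cite{BS}.

Let $dX=\mu X\,dt+\sigma X\,dW$, with $\sigma>0$ and $\mu<r$, and let $\beta>1$ solve $\frac12\sigma^2\beta(\beta-1)+\mu\beta=r$. Let $\xi$ be a stationary c\`adl\`ag process independent of $W$, for example a semi-Markov regime together with its age, in equilibrium. The firm observes $X$ and $\xi$, and for a bounded measurable function $s$ it solves
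\[
\widetilde V(x)=\sup_\tau E_x\big[e^{-r\tau}(X_\tau-I+s(\xi_\tau));\ \tau<\infty\big].
\]

\begin{prop}
Let $\tau$ be optimal for $x>0$, with $q=E_x[e^{-r\tau}]>0$. Put
\[
b=xq^{-1/\beta},\qquad s^*=I-\frac{\beta-1}{\beta}\,b .
\]
The constant subsidy $s^*$, which is a tax if negative, produces the same discounted investment $q$. Its cost satisfies
\[
s^*q\le E_x\big[e^{-r\tau}s(\xi_\tau);\ \tau<\infty\big],
\]
and the inequality is strict unless $X_\tau=b$ almost surely on $\{\tau<\infty\}$.
\end{prop}
\begin{proof}
Under $s^*$, the classical threshold \cite{DP} is $\beta(I-s^*)/(\beta-1)=b\ge x$. Discounted investment is therefore $(x/b)^\beta=q$.

Put $m=E_x[e^{-r\tau}X_\tau;\tau<\infty]$ and let $y>x$. Using the rule $\tau$ from $y$ gives $\widetilde V(y)\ge\widetilde V(x)+(y/x-1)m$. From $x$, the firm can wait until $X$ reaches $y$. That time is independent of $\xi$, so the shifted process $\xi$ has its original law, and $\widetilde V(x)\ge(x/y)^\beta\widetilde V(y)$. Combining these inequalities and letting $y\downarrow x$, we obtain $\beta\widetilde V(x)\ge m$.

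Since $e^{-rt}X_t^\beta$ is a positive martingale, H\"older's inequality gives $m\le xq^{1-1/\beta}=bq$, with equality only if $X_\tau=b$ on $\{\tau<\infty\}$. Consequently,
\[
E_x\big[e^{-r\tau}s(\xi_\tau);\ \tau<\infty\big]=\widetilde V(x)-m+Iq\ge Iq-\frac{\beta-1}{\beta}\,m\ge s^*q .\qedhere
\]
\end{proof}

\end{document}
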